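\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\ERegret}{\mathrm{E\mbox{-}Regret}}
\newcommand{\UC}{\mathrm{UC}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{No-Regret Caching with Finitely Many Random Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much randomness a cache that stores whole files needs in order to have no regret. Si Salem, Neglia, and Ioannidis showed that deterministic policies fail and that one uniform real number suffices. We find the exact threshold between these results. For $N$ files, capacity $k$, and $d=\max\{k,N-k\}$, it is $H_*=(d+1)\log_2(d+1)-d\log_2 d$ bits of entropy over the entire run, whatever the horizon $T$. Any smaller budget forces linear regret, while $H_*$ bits reproduce the expected service cost of every fractional policy. We then account for update costs. With bounded entropy, the best marginal-preserving rounding of gradient descent has extended regret $\Theta(\sqrt T\log^*T)$ in the worst case. A modified gradient policy avoids this loss and attains $O(\sqrt T)$ with $H_*+\varepsilon$ bits. For two files and a seed of exactly $H_*=2$ bits, the optimal extended regret is $\Theta(\sqrt{T\log T})$.
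\end{abstract}

\section{Introduction}

A cache has to choose its content before it knows what will be requested. When no statistical model of the requests can be trusted, a policy can be judged by its \emph{regret}: its excess cost, on the worst request sequence of length $T$, over the best fixed content. Paschos et al.~\cite{paschos} obtained $O(\sqrt T)$ regret with online gradient descent (OGD), for caches that may hold fractions of files.

Si Salem, Neglia, and Ioannidis~\cite{sni} extended this approach to batched requests and to \emph{integral} caches, which hold whole files. Two of their results concern randomness. Deterministic integral policies have linear regret~\cite[Prop.~3]{sni}. On the other hand, their \emph{online coupled rounding} draws a single uniform number in $[0,1]$, reuses it in every timeslot, and turns mirror descent into an integral policy whose regret and update cost are both $O(\sqrt T)$~\cite[Thm.~9]{sni}.

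The longer that policy runs, the more digits of its random number it reads. One may expect this to be unavoidable. With $b$ random bits, all caching probabilities are multiples of $2^{-b}$, and an adversary can exploit the rounding error in every timeslot. This argument, however, only bounds the number of bits read in the worst case. It says nothing about their expected number, or about the entropy of the policy.

In this paper, we determine how far each of the two results can be pushed. Let
\begin{equation}\label{eq:hstar}
d=\max\{k,N-k\},\qquad H_*=(d+1)\log(d+1)-d\log d,
\end{equation}
where $N$ is the catalog size, $k$ is the cache capacity, and logarithms are in base $2$. Note that $\log(d+1)+1\le H_*<\log(d+1)+\log e$. We make four contributions.
\begin{enumerate}
\item We extend the impossibility result from zero bits to every budget below $H_*$, even for policies that flip coins adaptively. This is tight: a seed of entropy $H_*$ rounds every fractional policy exactly, for every horizon (Theorems~\ref{thm:greedy} and~\ref{thm:threshold}).
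\item We show that the update-cost guarantee of coupled rounding requires unbounded entropy. With bounded entropy, rounding loses a factor $\log^*T$ (the iterated logarithm), and no more (Theorems~\ref{thm:starlower} and~\ref{thm:starupper}).
\item We remove this factor by letting the fractional state react to the rounding. With $H_*+\varepsilon$ bits, regret plus update cost is $O(\sqrt T)$, with a leading constant that stays bounded as the catalog grows (Theorem~\ref{thm:repel}).
\item We show that the extra $\varepsilon$ cannot be dropped in general. For two files, regret plus update cost is $\Theta(T)$, $\Theta(\sqrt{T\log T})$, or $\Theta(\sqrt T)$, according to whether the seed may have less than, exactly, or more than two bits of entropy (Theorem~\ref{thm:critical}).
\end{enumerate}
The case of two files is the classical problem of predicting a binary sequence. There, the first contribution says that two coin flips on average, in total, are necessary and sufficient for no regret.

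Section~\ref{sec:related} discusses earlier work and Sec.~\ref{sec:system} sets up the model. Section~\ref{sec:threshold} establishes the threshold, and Sec.~\ref{sec:update} treats update costs. The proofs are in the appendices.

\section{Related work}\label{sec:related}

Bhattacharjee et al.~\cite{bbs} proved $\Omega(\sqrt T)$ regret lower bounds for caching, which hold with unlimited randomness. Besides coupled rounding, integral policies with few updates have been obtained from one Gaussian perturbation per file~\cite{ms} and from one uniform number per file~\cite{carra}. These works do not try to limit randomness. The trajectory of coupled rounding is determined by the position of its seed among at most $NT$ breakpoints, so its entropy is $O(\log(NT))$. We know of no earlier bound for a no-regret policy that is independent of $T$.

The need to randomize in sequential prediction goes back to Cover~\cite{cover}. Kalyanaraman and Umans~\cite{ku} reduced the number of random bits used by multiplicative weights. In competitive analysis, a bounded number of bits is often enough~\cite{rws}. For instance, Cosson and Massouli\'e~\cite{cm} use $2\log n$ bits for metrical task systems on $n$ points, at the price of a constant factor in the cost. Such a factor would make the regret linear. Neyman and Okada~\cite{no} studied repeated games under entropy constraints, with an opponent who observes the realized actions. Our adversary, like that of~\cite{sni}, does not.

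Representing many distributions with one seed is the minimum-entropy coupling problem. Our Algorithm~\ref{alg:greedy} adapts the greedy coupling of Kocaoglu et al.~\cite{kocaoglu} to the capped simplex. Geometric seeds appear in the work of Li~\cite{li} and Compton~\cite{compton}, and the latter identifies the geometric law as the optimal coupling of all distributions on $N$ points. For $k=1$, Theorem~\ref{thm:greedy} and the value~\eqref{eq:hstar} should therefore be credited to this literature. For $N=2$, condition~\eqref{eq:rich} below is Kakeya's condition on subset sums~\cite{kakeya}. A no-regret policy, however, need not realize prescribed marginals, and it can spend its entropy in response to the requests. Theorem~\ref{thm:threshold} shows that these freedoms do not help. The coupling results also do not address update costs.

We borrow three further ideas. Attacking a policy through one fixed comparator is Blackwell's half-space argument~\cite{blackwell}. Delaying carries by leaving slack between digits is the principle of redundant number systems~\cite{avizienis}. The exchange between two cache states in Appendix~\ref{app:repel} is the rounding step of Blum, Burch, and Kalai~\cite{bbk}.

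\section{System description}\label{sec:system}

We use the model of~\cite{sni} with equal costs for all files.

\medskip\noindent\textbf{Cache and Requests.} The catalog has $N$ files and the cache holds $k$ of them, with $1\le k<N$. The fractional and integral states are
\[
\X=\Big\{x\in[0,1]^N:\sum_i x_i=k\Big\},\qquad \Z=\X\cap\{0,1\}^N.
\]
In timeslot $t$, the cache is in a state $z_t\in\Z$ and receives a batch $r_t$ from
$\mathcal R_{R,h}=\{r\in\{0,\dots,h\}^N:\sum_i r_i=R\}$. We assume $1\le R<hN$, since otherwise there is at most one possible batch. The state $z_t$ depends on $r_1,\dots,r_{t-1}$ and on the policy's randomness. The policy may know $T$. The adversary is oblivious: it knows the policy but not its random choices.

\medskip\noindent\textbf{Regret and Update Costs.} Each miss costs $1$. Inserting a file that was not in the last batch costs $\beta>0$, so that
$\UC_r(z,z')=\beta\sum_{i:r_i=0}(z'_i-z_i)_+$. The regret and the \emph{extended regret} of a policy $\A$ are
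\begin{align*}
\Regret_T(\A)&=\max_{r_1,\dots,r_T}\ \max_{u\in\X}\ \sum_{t\le T}r_t\cdot(u-\E z_t),\\
\ERegret_T(\A)&=\max_{r_1,\dots,r_T}\ \max_{u\in\X}\ \Big\{\sum_{t\le T}r_t\cdot(u-\E z_t)+\sum_{t<T}\E\,\UC_{r_t}(z_t,z_{t+1})\Big\}.
\end{align*}
By linearity, the best $u$ can be taken in $\Z$. A \emph{rounding} of a deterministic fractional policy with states $x_t\in\X$ is an integral policy with $\E z_t=x_t$ for all $t$. It has the same regret. OGD starts from $\bar x=(k/N,\dots,k/N)$ and sets $x_{t+1}=\Pi_\X(x_t+\eta r_t)$, where $\Pi_\X$ is the Euclidean projection. For a suitable $\eta=\Theta(1/\sqrt T)$, its regret is at most~\cite[Cor.~1]{sni}
\begin{equation}\label{eq:ogd}
\sqrt{hRk(1-k/N)T}.
\end{equation}

\noindent\textbf{Randomness.} The \emph{entropy} of a policy is the Shannon entropy of its whole trajectory on the worst request sequence:
\[
H_T(\A)=\max_{r_1,\dots,r_T}H(z_1,\dots,z_T).
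\]
Suppose that a policy flips fair coins whenever it likes, and flips at most $b$ in expectation on each request sequence. Then $H_T(\A)\le b$, because the possible strings of flips form a prefix code and determine the trajectory.

A policy is \emph{seeded with law} $p=(p_1,p_2,\dots)$ if it draws one integer $\xi\sim p$ at the start and is deterministic afterwards. The law $p$ is not allowed to depend on $T$. Such a policy has $H_T(\A)\le H(p)$, and its seed can be generated with fewer than $H(p)+2$ flips on average~\cite{ky}. All our policies are seeded. We call the possible values of $\xi$ \emph{atoms}.

Asymptotic notation refers to $T\to\infty$. Hidden constants may depend on all the other parameters.

\section{Integral Caching and the Entropy Threshold}\label{sec:threshold}

\subsection{Greedy Rounding}

Sort a law so that $p_1\ge p_2\ge\cdots$, and let $\tau_j=\sum_{i>j}p_i$. We call $p$ \emph{rich} if
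\begin{equation}\label{eq:rich}
d\,p_j\le\tau_j\qquad\text{for all }j\ge1.
\end{equation}
The geometric law $g_j=\theta^{j-1}/(d+1)$, with $\theta=d/(d+1)$, satisfies~\eqref{eq:rich} with equality. Its entropy is $H_*$.

\begin{algorithm}[h]
\caption{Greedy rounding of $x_t$, with the same seed $\xi\sim p$ for all $t$}\label{alg:greedy}
\begin{algorithmic}[1]
\State $y\gets x_t$
\For{$j=1,\dots,\xi$}
\State $\zeta_j\gets$ indicator vector of the $k$ largest coordinates of $y$ (ties broken by index)
\State $y\gets y-p_j\zeta_j$ \Comment{Lines 3--4 form a \emph{greedy step}}
\EndFor
\State \Return $z_t=\zeta_\xi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:greedy}
If $p$ is rich, Algorithm~\ref{alg:greedy} satisfies $\E z_t=x_t$ for every $x_t\in\X$. In particular, every fractional policy has a rounding with $H_T\le H_*$ for all $T$.
\end{theorem}

The proof is in Appendix~\ref{app:greedy}. Thus $H_*$ bits attain the bound~\eqref{eq:ogd}, and even the exact minimax regret. For two files, the scheme flips a coin until the first head and, if this takes $j$ flips, follows the $j$-th binary digit of the fractional state forever.

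\subsection{Lower Bound}

For seeded policies, there is nothing between optimal regret and linear regret:

\begin{proposition}\label{prop:rich}
If $p$ is not rich, every policy seeded with $p$ has regret $\Omega(T)$. The only rich law with $H(p)\le H_*$ is $g$.
\end{proposition}

A general policy could hold some entropy in reserve and use it where the adversary attacks. Our main lower bound shows that this does not move the threshold.

\begin{theorem}\label{thm:threshold}
For every $\varepsilon>0$ there are $c>0$ and $T_0$ such that, for $T\ge T_0$, every integral policy with $H_T(\A)\le H_*-\varepsilon$ has $\Regret_T(\A)\ge cT$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:threshold}. Below the threshold, some fractional state cannot be approximated with the randomness revealed so far. The adversary uses that state as its comparator until the policy spends a fixed amount of fresh entropy, which can happen only a bounded number of times. Observe that the threshold, unlike the regret bounds of~\cite{sni}, does not depend on the diversity ratio $R/h$.

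\section{Update Cost}\label{sec:update}

Greedy rounding is unstable: a small change of $x_t$ can change the state of every atom, like a carry in a binary counter. Updating only once every $T^{1/3}$ timeslots gives extended regret $O(T^{2/3})$ with $H_*$ bits, by~\eqref{eq:ogd} applied to the merged batches. We now ask whether $O(\sqrt T)$ can be reached.

\subsection{Rounding Schemes with Bounded Entropy}

No rounding scheme reaches it with a finite budget, however large.

\begin{theorem}\label{thm:starlower}
Let $N=2$ and $k=R=h=1$, and fix $H<\infty$. Every rounding $\A$ of OGD with $\eta=\Theta(1/\sqrt T)$ and $H_T(\A)\le H$ has $\ERegret_T(\A)=\Omega(\sqrt T\log^*T)$.
\end{theorem}

The proof, in Appendix~\ref{app:starlower}, sorts the trajectories by probability into $\Omega(\log^*T)$ classes. When the fractional state drifts slowly, each class has to carry a constant share of the drift. The factor $\log^*T$ is the right one, for all system parameters and all budgets above the threshold:

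\begin{theorem}\label{thm:starupper}
For every $\varepsilon>0$ there is a law of entropy at most $H_*+\varepsilon$ with which every fractional policy has a seeded rounding of total expected update cost
\[
O\Big(1+\log^*T\cdot\sum_{t<T}\norm{x_{t+1}-x_t}_\infty\Big).
\]
For OGD, this gives extended regret $O(\sqrt T\log^*T)$.
\end{theorem}

\noindent\textbf{Layered Seeds.} The proof, in Appendix~\ref{app:starupper}, uses a construction that we need again below. The atoms are arranged in layers $\ell=1,2,\dots$. Layer $\ell$ has finitely many atoms, each of probability $q_\ell$. Let $m_\ell$ be the total probability of the layers after $\ell$, so that $m_0=1$. For a \emph{slack} $\kappa\in(0,1/2]$, we require
\begin{equation}\label{eq:slack}
d\,q_\ell\le(1-\kappa)m_\ell,\qquad\text{and we set}\qquad \mu_\ell=\frac{\kappa m_\ell}{d+1}.
\end{equation}
Suppose that states in $\Z$ have been assigned to some atoms, and let $m$ be the probability of the remaining ones. The \emph{residual} $y$ at $x\in\X$ is $x$ minus the probability-weighted sum of the assigned states. The assignment is \emph{valid} at $x$ if $0\le y_i\le m$ for all $i$, that is, if $y\in m\X$. Layer $\ell$ is \emph{fitted} to $a\in\X$ if the assignment of layers $1,\dots,\ell$ is valid at $a$ and its residual satisfies
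\begin{equation}\label{eq:margin}
\begin{aligned}
y_i&\ge\mu_\ell&&\text{if some assigned atom of layer $\ell$ stores file $i$},\\
m-y_i&\ge\mu_\ell&&\text{if some assigned atom of layer $\ell$ omits file $i$}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:fit}
Suppose that the assignment of layers $1,\dots,\ell-1$ is valid at $x$.
\begin{enumerate}
\item[(a)] Layer $\ell$ can be fitted to $x$ by greedy steps.
\item[(b)] If layer $\ell$ is fitted to $a$ and $\norm{x-a}_\infty\le\mu_\ell$, then layers $1,\dots,\ell$ are valid at $x$.
\item[(c)] If layer $\ell$ is fitted to $a$, it can be fitted to $x$ by reassigning atoms of total probability at most $2N(\norm{x-a}_\infty+q_\ell)$.
\end{enumerate}
\end{lemma}

The lemma is proved in Appendix~\ref{app:layers}. A layer can thus be left alone until the fractional state has moved by $\mu_\ell$ from the point to which it was last fitted. We call this point its \emph{anchor} $a_\ell$.

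\subsection{Gradient Descent with Repelling Anchors}

To get around Theorem~\ref{thm:starlower}, we change the fractional policy. A layer is refitted only after the requests have pushed the state some distance in one direction. A policy that leans slightly further in that direction earns extra hits, and these can pay for the refit.

Let $G$ be the sum of the batches seen so far. For weights $c_\ell>0$ on the first $L$ layers, $c=\sum_{\ell\le L}c_\ell$, and $\sigma>0$, define
\begin{equation}\label{eq:F}
F(x)=G\cdot x-\frac{\sigma+c}{2}\norm{x-\bar x}_2^2+\sum_{\ell\le L}\frac{c_\ell}{2}\norm{x-a_\ell}_2^2 .
\end{equation}
The last term rewards distance from the anchors, the opposite of the usual penalty on movement. The Hessian of $F$ is $-\sigma I$, so its maximizer over $\X$ is a single projection:
\begin{equation}\label{eq:argmax}
x=\Pi_\X\Big(\bar x+\frac1\sigma\Big(G+\sum_{\ell\le L}c_\ell(\bar x-a_\ell)\Big)\Big).
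\end{equation}

\begin{algorithm}[h]
\caption{Gradient descent with repelling anchors}\label{alg:repel}
\begin{algorithmic}[1]
\State $G\gets0$; \ $x,a_1,\dots,a_L\gets\bar x$; \ fit layers $1,\dots,L$ to $\bar x$
\For{$t=1,\dots,T$}
\State Adjust the atoms after layer $L$ to approximate the residual at $x$ (Appendix~\ref{app:repel})
\State Store the state assigned to atom $\xi$, and receive $r_t$
\State $G\gets G+r_t$; \ recompute $x$ by~\eqref{eq:argmax}
\While{$\norm{x-a_\ell}_2>\mu_\ell$ for some $\ell\le L$}
\State For the first such $\ell$, fit layers $\ell,\dots,L$ to $x$ and set $a_\ell,\dots,a_L\gets x$ \Comment{A \emph{reset} at $\ell$}
\State Recompute $x$ by~\eqref{eq:argmax}
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:repel}
For every $\varepsilon>0$ there is a law of entropy at most $H_*+\varepsilon$ with which Algorithm~\ref{alg:repel}, suitably tuned, satisfies
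\[
\ERegret_T\le\sqrt{(h+4\beta)\,Rk(1-k/N)\,T}+O(T^{1/4}).
\]
\end{theorem}

The proof and the parameters are in Appendix~\ref{app:repel}. Compared with the fractional bound~\eqref{eq:ogd}, whole files, update costs, and bounded entropy together only replace $h$ by $h+4\beta$ in the leading term.

\subsection{Extended Regret at the Threshold}

Theorem~\ref{thm:repel} relies on slack, and the geometric law has none. For two files, we can determine exactly what this costs.

\begin{theorem}\label{thm:critical}
Let $N=2$ and $k=R=h=1$, so that $H_*=2$. For every law $p$ with $H(p)\le2$, every policy seeded with $p$ has extended regret $\Omega(\sqrt{T\log T})$. Some policy seeded with $g$ has extended regret $O(\sqrt{T\log T})$.
\end{theorem}

The proof is in Appendix~\ref{app:critical}. The adversary makes the policy track a random walk that slows down near the dyadic rationals, where carries are expensive. Above two bits, Theorem~\ref{thm:repel} matches the $\Omega(\sqrt T)$ lower bound for two files~\cite[Thm.~2.1]{bbs}. Together with Theorem~\ref{thm:threshold}, this gives the three regimes stated in the introduction.

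\section{Conclusions}

No-regret integral caching requires exactly $H_*$ bits of entropy. Any larger budget also gives $O(\sqrt T)$ extended regret, although rounding OGD does not achieve this rate with any finite budget.

Two questions remain open. For $N\ge3$ and a seed of exactly $H_*$ bits, our only upper bound on the extended regret is $O(T^{2/3})$. Also, our results fix the catalog and let the horizon grow, and the constant in Theorem~\ref{thm:threshold} is very small. The trade-off between entropy and regret for horizons comparable to the catalog size is still to be found.

\begin{thebibliography}{99}\small
\bibitem{paschos} G.~S. Paschos, A.~Destounis, L.~Vigneri, and G.~Iosifidis. Learning to cache with no regrets. In \emph{IEEE INFOCOM}, 2019.
\bibitem{sni} T.~Si Salem, G.~Neglia, and S.~Ioannidis. No-regret caching via online mirror descent. arXiv:2101.12588.
\bibitem{bbs} R.~Bhattacharjee, S.~Banerjee, and A.~Sinha. Fundamental limits of online network-caching. arXiv:2003.14085.
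\bibitem{ms} S.~Mukhopadhyay and A.~Sinha. Online caching with optimal switching regret. arXiv:2101.07043.
\bibitem{carra} D.~Carra and G.~Neglia. An online gradient-based caching policy with logarithmic complexity and regret guarantees. arXiv:2405.01263.
\bibitem{cover} T.~M. Cover. Behavior of sequential predictors of binary sequences. In \emph{Trans. Fourth Prague Conference on Information Theory}, 1965.
\bibitem{ku} S.~Kalyanaraman and C.~Umans. Algorithms for playing games with limited randomness. In \emph{ESA}, 2007.
\bibitem{rws} N.~Reingold, J.~Westbrook, and D.~D. Sleator. Randomized competitive algorithms for the list update problem. \emph{Algorithmica}, 11, 1994.
\bibitem{cm} R.~Cosson and L.~Massouli\'e. Barely random algorithms and collective metrical task systems. In \emph{NeurIPS}, 2024.
\bibitem{no} A.~Neyman and D.~Okada. Repeated games with bounded entropy. \emph{Games and Economic Behavior}, 30, 2000.
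\bibitem{kocaoglu} M.~Kocaoglu, A.~G. Dimakis, S.~Vishwanath, and B.~Hassibi. Entropic causal inference. In \emph{AAAI}, 2017.
\bibitem{li} C.~T. Li. Efficient approximate minimum entropy coupling of multiple probability distributions. \emph{IEEE Trans. Inf. Theory}, 67, 2021.
\bibitem{compton} S.~Compton. A tighter approximation guarantee for greedy minimum entropy coupling. In \emph{IEEE ISIT}, 2022.
\bibitem{kakeya} S.~Kakeya. On the partial sums of an infinite series. \emph{Sci. Rep. T\^ohoku Imp. Univ.}, 3, 1914.
\bibitem{blackwell} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6, 1956.
\bibitem{avizienis} A.~Avizienis. Signed-digit number representations for fast parallel arithmetic. \emph{IRE Trans. Electronic Computers}, EC-10, 1961.
\bibitem{bbk} A.~Blum, C.~Burch, and A.~Kalai. Finely-competitive paging. In \emph{FOCS}, 1999.
\bibitem{ky} D.~E. Knuth and A.~C. Yao. The complexity of nonuniform random number generation. In \emph{Algorithms and Complexity: New Directions and Recent Results}, 1976.
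\end{thebibliography}

\appendix

\section{Integral Caching and the Entropy Threshold}

\subsection{Proof of Theorem~\ref{thm:greedy}}\label{app:greedy}

\begin{lemma}\label{lem:step}
Let $y\in m\X$, and let $\zeta$ indicate its $k$ largest coordinates. Then $y_i\ge m/(d+1)$ if $\zeta_i=1$, and $m-y_i\ge m/(d+1)$ if $\zeta_i=0$. Hence $y-q\zeta\in(m-q)\X$ for $0\le q\le m/(d+1)$.
\end{lemma}
\begin{proof}
The $k-1$ largest coordinates sum to at most $(k-1)m$. The other $N-k+1$ therefore sum to at least $m$, and the $k$-th largest is at least $m/(N-k+1)$. The $k+1$ largest sum to at most $km$, so the $(k+1)$-th largest is at most $m-m/(k+1)$. The last claim follows coordinate by coordinate.
\end{proof}

Condition~\eqref{eq:rich} is equivalent to $p_j\le\tau_{j-1}/(d+1)$. By Lemma~\ref{lem:step} and induction, $x_t-\sum_{i\le j}p_i\zeta_i\in\tau_j\X$ for every $j$. Since $\tau_j\to0$, we get $\E z_t=\sum_jp_j\zeta_j=x_t$. \qed

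\subsection{Proofs of Proposition~\ref{prop:rich} and Theorem~\ref{thm:threshold}}\label{app:threshold}

For a sorted law $p$, let
\[
\Delta(p)=\sup_j\,(dp_j-\tau_j),\qquad \X(p)=\Big\{\sum_jp_j\zeta_j:\zeta_j\in\Z\Big\}.
\]
The terms $dp_j-\tau_j$ tend to zero. So $\Delta(p)\ge0$, with equality exactly when $p$ is rich, and a positive supremum is attained.

\begin{lemma}\label{lem:entropy}
The only rich law with $H(p)\le H_*$ is $g$. Moreover, for every $\varepsilon>0$ there is $\delta>0$ such that $H(p)\le H_*-\varepsilon$ implies $\Delta(p)>\delta$.
\end{lemma}
\begin{proof}
Suppose that $\Delta(p)\le\delta$, where $\delta\ge0$. Substituting $p_j=\tau_{j-1}-\tau_j$ gives $\tau_j+\delta\ge\theta(\tau_{j-1}+\delta)$. Hence $p$ stochastically dominates the law $g^\delta$ whose tails are $((1+\delta)\theta^j-\delta)_+$. By Gibbs' inequality, and because $\log(1/p_j)$ is nondecreasing in $j$,
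\[
H(g^\delta)\le\sum_jg^\delta_j\log\frac1{p_j}\le\sum_jp_j\log\frac1{p_j}=H(p).
\]
The first inequality is strict unless $p=g^\delta$. Taking $\delta=0$ proves the first claim. As $\delta\to0$, we have $g^\delta\to g$ pointwise, so Fatou's lemma gives $H(g^\delta)>H_*-\varepsilon$ for some $\delta>0$. This proves the second.
\end{proof}

\begin{lemma}\label{lem:hole}
There is $u\in\X$ such that $\norm{u-x}_1\ge\Delta(p)/(d+1)$ for all $x\in\X(p)$.
\end{lemma}
\begin{proof}
Assume that $\Delta(p)=dp_j-\tau_j>0$. Replacing every state by its complement exchanges $k$ and $N-k$ and preserves distances, so we may assume $d=N-k$. Let $a=\tau_{j-1}/(d+1)$ and
\[
u=(\underbrace{1,\dots,1}_{k-1},\ 1-da,\ \underbrace{a,\dots,a}_{d})\in\X .
\]
Note that $p_j-a=da-\tau_j=\Delta(p)/(d+1)$. Take $x=\sum_lp_l\zeta_l$. If one of $\zeta_1,\dots,\zeta_j$ stores a file $i>k$, then $x_i-u_i\ge p_j-a$, and we are done. Otherwise, since every $\zeta\in\Z$ stores at most $1+\sum_{i<k}(1-\zeta_i)$ files $i>k$, we have $\sum_{i>k}x_i\le\tau_j+\sum_{i<k}(1-x_i)$. Therefore
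\[
\norm{u-x}_1\ge\sum_{i<k}(1-x_i)+\sum_{i>k}(a-x_i)\ge da-\tau_j.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:attack}
For all $u,x\in\X$, some $r\in\mathcal R_{R,h}$ satisfies $r\cdot(u-x)\ge\norm{u-x}_1/N^2$.
\end{lemma}
\begin{proof}
Let $v=u-x$. Since $1\le R<hN$, there is a nonconstant batch $r$. Permute it so that it is ordered like $v$. As $\sum_iv_i=0$,
\[
N\,r\cdot v=\sum_{i<j}(r_i-r_j)(v_i-v_j)\ge\max_iv_i-\min_iv_i\ge\norm v_1/N.\qedhere
\]
\end{proof}

We say that the adversary \emph{attacks with $u$} in timeslot $t$ if it sends the batch of Lemma~\ref{lem:attack} for $x=\E z_t$. The law of $(z_1,\dots,z_t)$ is determined by $r_1,\dots,r_{t-1}$. A sequence built from these laws can thus be fixed in advance, as an oblivious adversary requires.

\begin{proof}[Proof of Proposition~\ref{prop:rich}]
A policy seeded with $p$ always has $\E z_t\in\X(p)$. Attacking throughout with the point of Lemma~\ref{lem:hole} gives regret at least $\Delta(p)T/((d+1)N^2)$. The second claim is part of Lemma~\ref{lem:entropy}.
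\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Take $\delta$ from Lemma~\ref{lem:entropy}, and set $\alpha=\delta/(d+1)$, $\gamma=\alpha/(2N)$, and $\rho=\alpha/(2N^2)$. Choose integers $K>H_*/\gamma$ and $\Lambda\ge1+(R+1)/\rho$. For $T\ge\Lambda^K$, let $t_i=\Lambda^i\lfloor T\Lambda^{-K}\rfloor$ for $0\le i\le K$. Write $H_t=H(z_1,\dots,z_t)$ along the sequence being constructed.

The first $t_0$ batches are arbitrary. Phase $i\ge1$ consists of the timeslots $t_{i-1}<t\le t_i$. Let $p$ be the sorted law of $(z_1,\dots,z_{t_{i-1}})$. By Lemmas~\ref{lem:entropy} and~\ref{lem:hole}, some $u\in\X$ is at $\ell_1$ distance at least $\alpha$ from $\X(p)$. The adversary attacks with $u$ during the phase. Call the phase \emph{quiet} if $H_{t_i}-H_{t_{i-1}}\le\gamma$. After the first quiet phase, the adversary keeps attacking with the same $u$ until time $T$. Such a phase exists, since $K\gamma>H_*$.

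Let $t$ belong to this phase $i$. Let $\hat z_t$ be the most likely value of $z_t$ given $z_1,\dots,z_{t_{i-1}}$, so that $\E\hat z_t\in\X(p)$. A law with largest probability $\pi$ has entropy at least $\log(1/\pi)\ge1-\pi$. Hence
\[
\Prob(z_t\ne\hat z_t)\le H(z_t\mid z_1,\dots,z_{t_{i-1}})\le\gamma,
\]
and $\norm{u-\E z_t}_1\ge\alpha-N\gamma=\alpha/2$. Each timeslot of the phase therefore adds at least $\rho$ to the regret against $u$. Each earlier timeslot adds at least $-R$, and each later one at least $0$. The total is at least
\[
(\rho(\Lambda-1)-R)\,t_{i-1}\ge t_0\ge T\Lambda^{-K}/2.\qedhere
\]
\end{proof}

\section{Update Cost}

\subsection{Proof of Theorem~\ref{thm:starlower}}\label{app:starlower}

\begin{lemma}\label{lem:sweep}
Let $(Z_0,\dots,Z_n)$ be a $\{0,1\}$-valued process of entropy at most $H$, with $\E Z_i=\E Z_0+ia/n$ and $a\in[1/4,1/2]$. If $n$ is large enough in terms of $H$, the expected number of transitions from $1$ to $0$ is at least $(\log^*n)/40$.
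\end{lemma}
\begin{proof}
Let $U$ and $D$ be the expected numbers of upward and downward transitions, so that $U=D+a$. We may assume $U+D\le\log^*n$. Define
\[
Q_0=\max\{64,H,\log^*n\},\qquad Q_\ell=2^{Q_{\ell-1}^4}.
\]
Class $\ell\ge1$ consists of the trajectories with probability in $[1/Q_\ell,1/Q_{\ell-1})$. Fix $\ell$ such that $Q=Q_{\ell-1}$ satisfies $Q^2\le n/2$.

The trajectories of probability at least $1/Q$ make at most $(U+D)Q\le Q^2$ transitions altogether. Remove the steps at which these occur. What remains are at most $Q^2+1$ runs of consecutive steps, of total length at least $n/2$, on which these trajectories are constant. Summed over the runs, $\E Z_i$ increases by at least $a/2\ge1/8$.

By Markov's inequality applied to the logarithm of the inverse probability, the trajectories of probability below $1/Q_\ell$ have total mass at most $H/\log Q_\ell\le Q^{-3}$. They account for at most $Q^{-3}$ of the increase over each run. The rest is due to class $\ell$, whose contribution to $U$ is therefore at least
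\[
1/8-(Q^2+1)/Q^3\ge1/16.
\]
Since $Q^4\le2^Q$, we have $\log^*Q_\ell\le\log^*Q_{\ell-1}+2$. The number of admissible $\ell$ is thus at least $(\log^*n-\log^*Q_0)/2-O(1)=(1/2-o(1))\log^*n$. The classes are disjoint, so $D\ge(1/32-o(1))\log^*n$.
\end{proof}

Let $n=\lfloor1/\eta\rfloor$. A \emph{cycle} consists of $n$ requests for file $1$ followed by $n$ requests for file $2$. During a cycle, the fraction of file $1$ under OGD rises from $1/2$ in steps of $\eta/2$ and then returns to $1/2$. The expected number of hits is $n-n\eta/2$, against $n$ for the comparator $u=(1/2,1/2)$. So the service regret of a cycle is nonnegative.

Apply Lemma~\ref{lem:sweep} to the indicator that file $1$ is stored during the first half of the cycle, with $a=n\eta/2$. Each downward transition inserts file $2$, which was not requested. The cycle thus has expected update cost at least $\beta(\log^*n)/40$. The adversary sends $\lfloor T/(2n)\rfloor=\Theta(\sqrt T)$ cycles and attacks with $u$ in the remaining timeslots. \qed

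\subsection{Layered Seeds}\label{app:layers}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Assigning an atom of layer $\ell$ lowers $y_i$ by $q_\ell$ if the atom stores $i$, and lowers $m-y_i$ by $q_\ell$ if it omits $i$. In each case, the other quantity is unchanged. Call a partial assignment of the layer \emph{safe} if it is valid at $x$ and satisfies~\eqref{eq:margin} at $x$.

(a) The empty assignment is safe. While an atom of the layer is unassigned, $m\ge m_\ell+q_\ell$, and~\eqref{eq:slack} gives $m/(d+1)\ge q_\ell+\mu_\ell$. By Lemma~\ref{lem:step}, every quantity lowered by a greedy step remains at least $\mu_\ell$. Hence greedy steps complete any safe assignment to a fitted one.

(b) If some atom of the layer stores $i$, then $y_i\ge\mu_\ell$ at $a$, so $y_i\ge0$ at $x$. Otherwise $y_i$ equals the residual of the earlier layers, which is nonnegative at $x$. The same argument applies to $m-y_i$.

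(c) Let $s=\lceil\norm{x-a}_\infty/q_\ell\rceil$. For each file $i$, mark $s$ atoms of the layer that store $i$ and $s$ that omit it, or all such atoms if there are fewer. Unassign the marked atoms. If an atom storing $i$ remains, then $y_i$ has risen by at least $sq_\ell$, so $y_i\ge\mu_\ell$ at $x$. If none remains, then $y_i\ge0$ as in (b). The same holds for $m-y_i$. The assignment is therefore safe, and we complete it as in (a).
\end{proof}

\noindent\textbf{The First Layers.} The laws in Theorems~\ref{thm:starupper} and~\ref{thm:repel} begin in the same way. Each layer $\ell\le J$ is a single atom, of probability
\[
q_\ell=\pi\,m_{\ell-1},\qquad \pi=\frac{1-\kappa}{d+1-\kappa}.
\]
Then~\eqref{eq:slack} holds with equality. The contribution of these atoms to the entropy is at most the entropy of the geometric law with parameter $\pi$. We fix $\kappa$ so small that this is at most $H_*+\varepsilon/2$. In both constructions, the contribution of the later layers tends to zero with $m_J$. We fix $J$ so large that it is at most $\varepsilon/2$.

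\subsection{Proof of Theorem~\ref{thm:starupper}}\label{app:starupper}

For $\ell>J$, let $m_\ell=2^{-1/\sqrt{m_{\ell-1}}}$, and split the mass $m_{\ell-1}-m_\ell$ into $\lceil2d/m_\ell\rceil$ equal atoms. For large $J$ we have $m_\ell\le m_{\ell-1}/2$. Also $dq_\ell\le m_\ell/2$, so~\eqref{eq:slack} holds. Layer $\ell$ contributes at most
\[
m_{\ell-1}\log\frac1{q_\ell}\le m_{\ell-1}\log\frac{8d}{m_{\ell-1}}+\sqrt{m_{\ell-1}}
\]
to the entropy, and these terms sum to $O(\sqrt{m_J})$. For large $J$ we also have $1/m_{\ell+2}\ge2^{1/m_\ell}$ whenever $\ell\ge J$. So $m_L\le1/T$ for some $L=O(\log^*T)$.

Initially, fit all layers to $x_1$. In timeslot $t$, find the first layer $\ell$, if any, with $D=\norm{x_t-a_\ell}_\infty>\mu_\ell$. The earlier layers are valid at $x_t$, by Lemma~\ref{lem:fit}(b) and induction. Repair layer $\ell$ by part (c), fit all later layers by part (a), and move the anchors of all these layers to $x_t$. Now every initial segment of layers is valid at $x_t$, and $m_\ell\to0$, so $\E z_t=x_t$. To find its own state, the policy only needs to simulate the layers up to that of $\xi$.

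Since $d+1\le N\le2d$, the atoms that change have total probability at most
\[
2N(D+q_\ell)+m_\ell\le2ND+5m_\ell\le7ND/\kappa .
\]
Each pays at most $\beta k$. For a fixed $\ell$, the displacements $D$ accumulate over disjoint time intervals, so they sum to at most $P=\sum_{t<T}\norm{x_{t+1}-x_t}_\infty$. When $\ell>L$, the atoms that change have probability at most $m_L$. The total expected update cost is thus at most $\beta k(7NLP/\kappa+1)$. For OGD, $P\le\eta RT$ because the projection is nonexpansive. \qed

\subsection{Proof of Theorem~\ref{thm:repel}}\label{app:repel}

\noindent\textbf{Parameters.} For $i\ge1$, layer $J+i$ has $d\,8^i$ atoms of probability $16^{-i}m_J/d$. Then $m_{J+i}=2^{-i}m_J$, and~\eqref{eq:slack} holds. These layers contribute $m_J(8+\log(d/m_J))$ to the entropy. Set $V=k(1-k/N)$ and
\[
L=J+\Big\lceil\frac{\log T}{4}\Big\rceil,\qquad c_\ell=\frac{4\beta k\,m_{\ell-1}}{\mu_\ell^2},\qquad \sigma=\sqrt{\frac{(h+4\beta)RT}{V}} .
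\]
We have $c=O(1/m_L)=O(T^{1/4})$, so $c\le\sigma/2$ for large $T$.

Throughout Algorithm~\ref{alg:repel}, each layer $\ell\le L$ is fitted to its anchor. Indeed, at a reset at $\ell$, the earlier layers are valid at $x$ by Lemma~\ref{lem:fit}(b), so part (a) applies. When the while loop ends, part (b) shows that the residual $y$ of the first $L$ layers lies in $m_L\X$. Let $x_t$ be the value of $x$ at line~3.

\medskip\noindent\textbf{The Atoms after Layer $L$.} Let $q=q_{L+1}\le1/T$ and $n=m_L/q$, which is an integer. Among the atoms after layer $L$, each probability divides all the preceding ones. Taken in order, they can thus be grouped into $n$ \emph{packets} of probability $q$. The atoms of a packet share one state.

Line~3 rounds each coordinate of $y/q$ up or down to obtain an integer vector $v'$ with sum $kn$. It then arranges for exactly $v'_i$ packets to store file $i$, which gives $\norm{\E z_t-x_t}_\infty\le q$. The packets start in arbitrary states. To pass from the current counts $v$ to $v'$, take files $i,j$ with $v_i<v'_i$ and $v_j>v'_j$. Some packet $A$ omits $i$, and some packet $B$ stores $j$. If either packet stores $j$ and omits $i$, replace $j$ by $i$ in it. Otherwise $B$ stores both files and $A$ stores neither, so $A$ stores a file $l$ that $B$ omits. Replace $l$ by $i$ in $A$, and $j$ by $l$ in $B$. Repeating this reaches $v'$ with at most $2\sum_i(v'_i-v_i)_+$ insertions.

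\medskip\noindent\textbf{The Potential.} Let $\Psi=\max_\X F$, and let $x$ be the maximizer. Strong concavity gives
\begin{equation}\label{eq:concave}
F(u)\le\Psi-\frac\sigma2\norm{u-x}_2^2\qquad\text{for all }u\in\X .
\end{equation}
Line~5 adds $r_t\cdot u$ to $F(u)$. By~\eqref{eq:concave} and $\norm{r_t}_2^2\le hR$, it raises $\Psi$ by at most $r_t\cdot x_t+hR/(2\sigma)$.

Consider a reset at $\ell$, and let $D_j=\norm{x-a_j}_2$ just before it. The reset changes $F(u)$ by
\[
-\sum_{j=\ell}^Lc_j\Big((u-x)\cdot(x-a_j)+\tfrac12D_j^2\Big).
\]
By~\eqref{eq:concave} and the Cauchy--Schwarz inequality, it lowers $\Psi$ by at least
\begin{equation}\label{eq:drop}
\frac12\sum_{j=\ell}^Lc_jD_j^2-\frac1{2\sigma}\Big(\sum_{j=\ell}^Lc_jD_j\Big)^2
\ge\frac12\Big(1-\frac c\sigma\Big)\sum_{j=\ell}^Lc_jD_j^2
\ge\frac{c_\ell\mu_\ell^2}{4}=\beta k\,m_{\ell-1}.
\end{equation}
Since $\Psi\ge F(\bar x)\ge0$, the while loop terminates. Let $S$ be the total decrease of $\Psi$ over all resets. Initially $\Psi=0$. At the end, $\Psi\ge G\cdot u-(\sigma+c)V/2$ for every $u\in\X$, because $\norm{u-\bar x}_2^2\le V$. Hence
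\begin{equation}\label{eq:surplus}
\sum_{t\le T}r_t\cdot(u-x_t)\le\frac{(\sigma+c)V}{2}+\frac{hRT}{2\sigma}-S .
\end{equation}

\noindent\textbf{The Update Cost.} Suppose that the batch $r_t$ triggers resets, and let $\ell$ be the smallest layer among them. Only atoms in layers $\ell,\ell+1,\dots$ change between timeslots $t$ and $t+1$, so the expected update cost is at most $\beta km_{\ell-1}$. By~\eqref{eq:drop}, all such timeslots together cost at most $S$.

In any other timeslot, only packets change, and $y$ changes by $x_{t+1}-x_t$. The projection $\Pi_\X$ subtracts a common shift from all coordinates and clips them to $[0,1]$. The shift can be chosen nondecreasing in the projected point. By~\eqref{eq:argmax}, we get $x_{t+1,i}-x_{t,i}\le r_{t,i}/\sigma$. The expected update cost of the timeslot is therefore at most $2\beta(R/\sigma+2Nq)$.

Finally, replacing $x_t$ by $\E z_t$ in~\eqref{eq:surplus} costs at most $Rq$ per timeslot. Adding up, $S$ cancels, and
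\[
\ERegret_T\le\frac{\sigma V}{2}+\frac{(h+4\beta)RT}{2\sigma}+\frac{cV}{2}+R+4\beta N
=\sqrt{(h+4\beta)RVT}+O(T^{1/4}).
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:critical}}\label{app:critical}

By Proposition~\ref{prop:rich}, it suffices to consider the law $g_j=2^{-j}$. Let $b_{t,j}=1$ if atom $j$ stores file $1$ in timeslot $t$, and $b_{t,j}=0$ otherwise. Write $x_t=\sum_j2^{-j}b_{t,j}$. Let $s_t=1$ if file $1$ is requested, and $s_t=-1$ otherwise. The service regret against a fraction $u\in[0,1]$ of file $1$ is $\sum_ts_t(u-x_t)$.

Let $M$ be the largest integer with $M4^M\le T$, and let $n=2^M$. Both $Mn$ and $T/n$ are $\Theta(\sqrt{T\log T})$. For $0<i<n$, let $W(i)$ be the largest power of two dividing $i$. Grouping the integers by $W(i)$ gives
\begin{equation}\label{eq:W}
\sum_{0<i<n}W(i)=\frac{Mn}{2},\qquad \sum_{n/4\le i<3n/4}W(i)\ge\frac{(M-1)n}{4}.
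\end{equation}

\noindent\textbf{Upper Bound.} Place marks at $\gamma_i=W(1)+\dots+W(i)$ for $0\le i<n$. Let $G_t=\sum_{t'<t}s_{t'}$. If $\gamma_i$ is the last mark visited by $G_1,\dots,G_t$, let $(b_{t,j})_j$ be the terminating binary expansion of $i/n$. A switch between $i-1$ and $i$ changes atoms of total probability $(2W(i)-1)/n$. It comes at least $W(i)$ timeslots after the previous switch, or after the start. The total update cost is thus at most $2\beta T/n$.

Let $f$ interpolate linearly between the values $f(\gamma_i)=i/n$ and be constant outside $[0,\gamma_{n-1}]$. Then $f$ is $(1/n)$-Lipschitz and $|x_t-f(G_t)|\le1/n$. For $\varphi(G)=\int_0^Gf$, we obtain
\[
\varphi(G_{t+1})-\varphi(G_t)\le s_tx_t+\frac{3}{2n},\qquad
\varphi(G_{T+1})\ge(G_{T+1})_+-\gamma_{n-1}-\frac Tn .
\]
The service regret $(G_{T+1})_+-\sum_ts_tx_t$ is therefore at most $Mn/2+5T/(2n)$, by~\eqref{eq:W}.

\medskip\noindent\textbf{Lower Bound.} Let $(u_t)$ be a $[0,1]$-valued martingale independent of the seed. Set $s_t=1$ if $u_t\ge x_t$, and $s_t=-1$ otherwise. Both $x_t$ and $s_t$ are functions of $u_1,\dots,u_t$, so
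\[
\E\sum_ts_t(u_T-x_t)=\E\sum_te_t,\qquad\text{where } e_t=|u_t-x_t| .
\]
Each realization of the martingale gives a fixed request sequence. Hence $\ERegret_T\ge\E\sum_t(e_t+C_t)$, where $C_t$ is the update cost of timeslot $t$ averaged over the seed, and $C_T=0$. Put $\beta'=\min\{1,\beta\}$.

\emph{The cost of a crossing.} Let $0<i<n$ be even, and write $v=i/n$ and $W=W(i)$. Suppose that $u_t=v-1/(2n)$ for $W$ consecutive timeslots and $u_t=v+1/(2n)$ for the next $W$, or the other way round. We claim that, over this window,
\begin{equation}\label{eq:cross}
\sum_t(e_t+C_t)\ge\frac{\beta'W}{4n}.
\end{equation}
This is clear if $e_t\ge1/(2n)$ throughout one half of the window. Otherwise, $x_t$ takes values strictly on both sides of $v$. Let $2^{-j}=W/n$ and $A_t=\sum_{l\le j}2^{-l}b_{t,l}$. Both $A_t$ and $v$ are multiples of $2^{-j}$, and $A_t\le x_t\le A_t+2^{-j}$. So $x_t<v$ implies $A_t<v$, while $x_t>v$ implies $A_t\ge v$. Hence $|A_{t+1}-A_t|\ge W/n$ for some $t,t+1$ in the window.

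At this step, atoms $l\le j$ of total probability at least $W/n$ insert one file. Atoms $l>j$ of total probability at least $W/n-|x_{t+1}-x_t|$ insert the other. One of the two files was not requested, and $|x_{t+1}-x_t|\le e_t+e_{t+1}+1/n$. Thus
\[
C_t\ge\beta\big((W-1)/n-e_t-e_{t+1}\big)_+ .
\]
Since $W\ge2$, this proves~\eqref{eq:cross}.

\emph{The martingale.} Run a simple random walk on $\{0,\dots,n-1\}$, started at $n/2$ and absorbed at both ends. While it is at $i$, let $u_t=(i+1/2)/n$. For an interior site $i$, let $W_i=\max\{W(i),W(i+1)\}$, which is the value of $W$ at the even number among $i$ and $i+1$. Each visit to $i$ lasts $2W_i\le n$ timeslots.

With probability $1/2$, the visit ends by crossing that even grid point. In this case its last $W_i$ timeslots and the next $W_i$ form a window as in~\eqref{eq:cross}. The next site is absorbing or has the same visit length, so these windows are disjoint. For large $T$, the window ends before $T$ if the visit starts by time $T/2$. Each such visit therefore contributes, in conditional expectation, at least $\beta'/(16n)$ times its duration. If $Y$ is the number of timeslots before absorption, it follows that
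\begin{equation}\label{eq:time}
\ERegret_T\ge\frac{\beta'}{16n}\,\E\min\{Y,T/4\}.
\end{equation}

Fix $n/4\le i<3n/4$. By the gambler's ruin formula, the walk reaches $i$ with probability at least $1/2$. After each visit, it fails to return with probability $\frac12\big(\frac1i+\frac1{n-1-i}\big)\le4/n$. So the event $E_i$ that $i$ is visited at least $n/8$ times has probability at least $1/4$. Let
\[
Y'=\frac n4\sum_{n/4\le i<3n/4}W_i\,\mathbf 1_{E_i}\le Y .
\]
By~\eqref{eq:W}, we have $Y'\le Mn^2/4\le T/4$ and $\E Y'\ge(M-1)n^2/64$. Substituting in~\eqref{eq:time} gives
$\ERegret_T\ge\beta'(M-1)n/1024=\Omega(\sqrt{T\log T})$. \qed

\end{document}
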